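# Optimally interpolated FDH efficiency scores: sharp bounds under free disposability

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jeong and Simar improved the Free Disposal Hull (FDH) estimator of a production frontier by interpolating its vertices linearly (LFDH), and doubted that a more elaborate interpolation would pay. We determine how much can be gained by any free disposal estimator whose boundary passes through all the FDH vertices. There are $d$ inputs and outputs in total. We assume locally that the frontier is continuously differentiable with nonzero slopes, and that the density is continuous and positive up to it.

The error of every such estimator, rescaled by $n^{1/d}$, is asymptotically bounded below by a law that depends only on $d$, up to scale. An explicit estimator attains this law at all frontiers with a Hölder gradient. For $d=2$, the mean and the mean square of the optimal law are both exactly $3/5$ of those of the LFDH limit. For every $d$, its mean square is at least the variance of the FDH limit. As $d$ grows it tends to the positive part of a Gumbel law, and its mean is about $0.797/d$ times that of the FDH limit.

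We also find the asymptotically smallest loss in volume when only $N$ vertices must remain efficient, for $N\to\infty$ and $N=o(n^{1-1/d})$. Finally, for $d\ge3$ and with probability tending to one, no triangulation with nodes at the observations yields a free disposal frontier through all the vertices.

**Key words:** Nonparametric frontiers; Free disposability; Interpolation; Lower bounds; Pareto points.

**AMS Classification:** 62G05, 62G20, 60D05, 62P20

## 1 Introduction

This paper studies how accurately a monotone boundary can be estimated by a surface that passes through the undominated observations. The question comes from efficiency analysis. Firms turn inputs $x\in\mathbb R^p_+$ into outputs $y\in\mathbb R^q_+$, and the feasible pairs form a production set $\Psi$ in dimension $d=p+q$. Free disposability means that a feasible plan stays feasible when inputs are raised or outputs are lowered. The input efficiency score of a plan is
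$$\theta(x,y)=\inf\{\theta\ge0\mid(\theta x,y)\in\Psi\},$$
and it has to be estimated from a sample of $n$ firms.

The FDH estimator of Deprins, Simar and Tulkens (1984) is the smallest free disposal set containing the sample. Its vertices are the firms that no other firm dominates. Its scores have a Weibull limit at the rate $n^{-1/d}$ (Park, Simar and Weiner, 2000), and $n^{-1/d}$ is the minimax rate for monotone boundaries (Korostelev, Simar and Tsybakov, 1995). Smoother boundaries can be estimated faster (Korostelev and Tsybakov, 1993; Hall, Park and Stern, 1998), by methods that make no attempt to keep the undominated firms efficient.

Keeping them efficient is a natural requirement: a firm is then called inefficient only if some observed firm does better. It motivates the conditional convexity of Kuosmanen (2001), recently extended to isotonic regression by Kuosmanen, Monge, Ruiz and Zhou (2026). It is also built into the LFDH estimator of Jeong and Simar (2004), which interpolates the vertices over a Delaunay triangulation and, in their simulations, divides the mean squared error (MSE) by about four. In their conclusion they mention splines through the vertices, and express doubt about the gain.

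Our objective is to find the largest possible gain. We call a free disposal set an *interpolant* if all the FDH vertices lie on its boundary. Under the local regularity conditions of Section 2, we prove a lower bound for all interpolants, at each fixed frontier, even if they are built with knowledge of that frontier. We also construct an interpolant that attains the bound, with a bandwidth that works for all frontiers with a Hölder gradient. For $d=2$ the limit laws compare as follows.

| Relative to the FDH | FDH | LFDH | Best interpolant |
|---|---|---|---|
| Mean absolute error | 1 | 5/8 | 3/8 |
| Mean squared error | 1 | 4/9 | 4/15 |

In dimension $d$, the best ratio of limiting mean absolute errors lies between $1-2^{-1/d}$ and $1/d$. We are not aware of an earlier lower bound for this class of estimators, or of an estimator known to be optimal in it.

Free disposability is essential here. Without a shape constraint, a good estimator can be made to interpolate by adding narrow spikes; see Belkin, Rakhlin and Tsybakov (2019) for rate-optimal interpolation in regression. Under free disposability each spike carries a whole orthant with it. The resulting probabilistic question is whether a given point dominates some vertex. Fill (2023) studied it by a Poisson limit, as the breaking of multivariate records, for independent coordinates. In that model the chance that a new record breaks an old one is exponentially small in $d$. Near a smooth frontier the analogous ratio turns out to be of order $1/d$.

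Section 2 gives the assumptions and describes all interpolants. Section 3 defines the optimally interpolated FDH (OFDH) estimator. Section 4 proves the bound and its attainment, and evaluates it. Section 5 treats estimators that interpolate only some of the vertices, and Section 6 concludes. The Appendix shows that for $d\ge3$ a triangulation of the vertices is, with high probability, not an interpolant.

## 2 The FDH estimator and its interpolants

We write a plan as $w=(x,-y)\in\mathbb R^d$, $d\ge2$, so that smaller is better in every coordinate. Inequalities between vectors, strict or not, hold in every coordinate. Let $\mathbf 1=(1,\dots,1)'$, let $\|\cdot\|$ be the maximum norm, let $\mathrm{mes}$ be Lebesgue measure, and put
$$\langle u\rangle=u_1+\dots+u_d,\qquad V(t)=t^d/d!.$$

A *free disposal set* is a closed set $A$, neither empty nor equal to $\mathbb R^d$, with $A+\mathbb R^d_+\subset A$. We identify a production set with the free disposal set it generates. The *depth*
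$$D_A(w)=\max\{t\mid w-t\mathbf 1\in A\}$$
is nondecreasing and satisfies $D_A(w+t\mathbf 1)=D_A(w)+t$, so it is 1-Lipschitz. We have $A=\{D_A\ge0\}$ and $\partial A=\{D_A=0\}$. Conversely, every nondecreasing function with this translation property is a depth. Write $D=D_\Psi$.

The following are local versions of the assumptions of Jeong and Simar (2004). They are in force throughout.

**Assumption 1.** On an open set $O$ that meets $\partial\Psi$, the function $D$ is continuously differentiable, with gradient $a(w)>0$.

**Assumption 2.** The observations $W_1,\dots,W_n$ are iid with a density $f$ that vanishes outside $\Psi$. Its restriction to $\Psi\cap O$ is continuous and positive.

Let $\mathcal V_n$ be the set of FDH vertices, that is, the minimal points of the sample. For $I\subset\mathcal V_n$ put $U_I=\bigcup_{v\in I}\{w\mid w<v\}$, and define
$$\widehat\Psi_{\rm FDH}=\mathcal V_n+\mathbb R^d_+,\qquad \widehat\Psi^+=\mathbb R^d\setminus U_{\mathcal V_n}.$$
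A point $v$ is interior to a free disposal set $A$ exactly when $A$ contains some $w<v$. Hence a free disposal set $A$ is an interpolant if and only if
$$\widehat\Psi_{\rm FDH}\subset A\subset\widehat\Psi^+.\tag{2.1}$$
This is an order version of the extremal Lipschitz extensions of McShane (1934).

Fix $w_0\in\partial\Psi\cap O$ and a nonzero direction $\xi\ge0$. The error of an estimator $A$ is
$$\Delta(A)=\inf\{t\in\mathbb R\mid w_0+t\xi\in A\}.$$
Thus $\Delta(A)>t$ if and only if $w_0+t\xi\notin A$. For a firm $(x_0,y_0)$ with input score $\theta_0$, the choice $w_0=(\theta_0x_0,-y_0)$, $\xi=(x_0,0)$ gives $\Delta=\hat\theta-\theta_0$. Output scores and directional distances are covered in the same way.

We need some local geometry. Let $\mathcal C$ be a closed cylinder with axis $w_0+\mathbb R\mathbf 1$ whose cross-section is a Euclidean ball, narrow enough that $K=\mathcal C\cap\partial\Psi\subset O$. The gradient $a$ is constant in the direction $\mathbf 1$, so it is defined on a neighbourhood of $\mathcal C$. Put $\alpha=(a_1\cdots a_d)^{1/d}$. The positive constants $c,C$ may depend on $\Psi,f,\mathcal C,\xi$ and may change from line to line.

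Define $\mathrm{Cap}(w,t)=\{z<w\mid D(z)\ge D(w)-t\}$. As $t\downarrow0$, uniformly in $w\in\mathcal C$,
$$\sup_{z\in \mathrm{Cap}(w,t)}\|z-w\|\le Ct,\qquad \mathrm{mes}\,\mathrm{Cap}(w,t)=(1+o(1))\,V\big(t/\alpha(w)\big).\tag{2.2}$$
To see this, translate along $\mathbf 1$ so that $w\in K$. On any ray descending from $w$, the depth falls at a rate bounded away from zero over a fixed initial length, and never rises. This gives the first claim. By Taylor's formula, the cap then lies between the two simplices $\{z<w\mid a(w)'(w-z)\le(1\pm o(1))t\}$, which gives the second.

By (2.2), Assumption 2 and monotonicity in $w$,
$$P(W_1\le w)\ge c\,(D(w)\wedge1)^d,\qquad w\in\mathcal C\cap\Psi.\tag{2.3}$$
Since $D(w_0+t\xi)\ge ct$ for small $t>0$, it follows that
$$P\big(\Delta(\widehat\Psi_{\rm FDH})\wedge1>t\big)\le\exp(-cnt^d),\qquad t>0.\tag{2.4}$$

In this notation the Weibull limit of the FDH, which also follows from Lemma 4.1 below, reads $\Delta(\widehat\Psi_{\rm FDH})/\sigma_n\to T_d$ in distribution, where
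$$\sigma_n=\frac{\alpha(w_0)\,\{nf(w_0)\}^{-1/d}}{a(w_0)'\xi},\qquad P(T_d>t)=e^{-V(t)}.$$

## 3 The OFDH estimator

### 3.1 Main idea

By (2.1), the interpolant closest to $\Psi$ is $\Psi\cap\widehat\Psi^+$. It depends on $\Psi$, but we only need to know $\Psi$ to within $o(n^{-1/d})$. This suggests the following procedure.

Step 1: Find the FDH vertices.

Step 2: Convexify the FDH locally, over windows somewhat larger than $n^{-1/d}$.

Step 3: Remove every plan that strictly dominates a vertex.

Step 2 is a variant of the local convex hull (Getz and Wilmers, 2004) and of local linear envelopment (Hall, Park and Stern, 1998), arranged to preserve free disposability. Its rate of convergence is the usual one.

### 3.2 Definition of the OFDH estimator

For $h>0$ let
$$\widetilde\Psi_h=\Big\{w\ \Big|\ w\in\mathrm{conv}\big(\widehat\Psi_{\rm FDH}\cap(w+[-h,h]^d)\big)\Big\},\qquad \widehat\Psi_{\rm OFDH}=\widetilde\Psi_h\cap\widehat\Psi^+.$$
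The set $\widetilde\Psi_h$ lies between the FDH and its convex hull. It is closed by Carathéodory's theorem and compactness. It is a free disposal set, because all the points of a convex combination can be translated by the same nonnegative vector. By (2.1), $\widehat\Psi_{\rm OFDH}$ is therefore an interpolant.

Membership in $\widetilde\Psi_h$ is a linear feasibility problem. It asks for probability weights $\gamma_i$ on $\{i\mid W_i\le w+h\mathbf 1\}$ with $w\ge\sum_i\gamma_i\max(W_i,w-h\mathbf 1)$.

Let
$$\omega(h)=\sup\Big\{\textstyle\sum_j|a_j(w+z)-a_j(w)|\ \Big|\ w\in\mathcal C,\ \|z\|\le h\Big\},\qquad b=h\,\omega(h),$$
and define the loss in volume by $\ell(A)=\mathrm{mes}\big((A\,\triangle\,\Psi)\cap\mathcal C\big)$.

**Lemma 3.1.** *For small $h$ and all $w\in\mathcal C$:*

*(a) if $D(w)<-b$, then $w\notin\widetilde\Psi_h$;*

*(b) if $2b\le D(w)\le h$, then $P(w\notin\widetilde\Psi_h)\le2^{d-1}\exp\{-cnh^{d-1}D(w)\}$.*

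*Moreover, if $h=h_n\to0$, then $\ell(\widetilde\Psi_h)=O_P\big(b+(nh^{d-1})^{-1}\big)$.*

*Proof.* For $\|z\|\le h$ we have $|D(w+z)-D(w)-a(w)'z|\le b$. If $w\in\widetilde\Psi_h$, then $w=\sum_k\gamma_k(w+z_k)$ for probability weights $\gamma_k$, with $w+z_k\in\Psi$ and $\|z_k\|\le h$. So $0\le\sum_k\gamma_kD(w+z_k)\le D(w)+b$. This proves (a).

For (b), take orthonormal coordinates in the hyperplane $a(w)^\perp$. In each of its $2^{d-1}$ orthants let $Q_k$ be the cube of side $h/\sqrt d$ with a corner at $0$. The sets
$$\{w+z-t\mathbf 1\mid z\in Q_k,\ 0\le t\le D(w)/2\}$$
lie in $\Psi$, within distance $3h$ of $K$. Each therefore has probability at least $ch^{d-1}D(w)$. If each contains an observation, the FDH contains points $w+z_k$ with $z_k\in Q_k$. There is one $z_k$ in every orthant, so their convex hull contains $0$, and $w\in\widetilde\Psi_h$.

Finally, with probability tending to one there is an observation within distance 1 of $w_0$. The FDH then contains $\mathcal C\cap\{D\ge t_1\}$ for a constant $t_1$. The slab $\mathcal C\cap\{-b\le D\le2b\}$ has volume $O(b)$. On $\{2b\le D\le h\}$ we integrate (b). On $\{h\le D\le t_1\}$ we integrate the bound $P(w\notin\widehat\Psi_{\rm FDH})\le C/(nD(w)^d)$, which follows from (2.3). Both integrals are $O((nh^{d-1})^{-1})$. □

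## 4 Asymptotic distribution

### 4.1 The lower bound and the asymptotics of the OFDH estimator

Let $\Pi$ be a Poisson process of unit intensity on the half-space $\{u\mid\langle u\rangle\ge0\}$, and call its minimal points vertices. Consider the change of coordinates
$$\varphi_n(u)=w_0+\varepsilon_n\big(u_j/a_j(w_0)\big)_{j\le d},\qquad \varepsilon_n=\alpha(w_0)\{nf(w_0)\}^{-1/d}.$$
It preserves dominance. Let $\Pi_n$ be the preimage of the sample under $\varphi_n$.

**Lemma 4.1.** *For every $M>0$, the restriction of $\Pi_n$ to $\{u\le M\mathbf 1\}$ converges in total variation to that of $\Pi$. For finitely many distinct choices of $w_0$ the convergence is joint, with independent limits.*

*Proof.* Locally uniformly, $D(\varphi_n(u))/\varepsilon_n\to\langle u\rangle$. By (2.2), the sets $\varphi_n^{-1}(\Psi)\cap\{u\le M\mathbf 1\}$ eventually lie in one bounded set. On bounded sets, the intensity $nf(\varphi_n(u))\varepsilon_n^d/\alpha(w_0)^d$ converges boundedly and almost everywhere to the indicator of the half-space. The Poisson approximation of the binomial distribution gives the first claim. The regions belonging to distinct frontier points are eventually disjoint, which gives the second. □

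For $\langle u\rangle=s\ge0$, define
$$G(s)=P(\Pi\text{ has a vertex }v>u).$$
This depends only on $s$, by translation invariance. By the Mecke formula (Last and Penrose, 2017, Chapter 4), the expected number of such vertices is
$$m(s)=\int_0^\infty V'(r)\,e^{-V(s+r)}\,dr.\tag{4.1}$$
We have $G\le m$, and $0\le G(s)-G(t)\le m(s)-m(t)$ for $s<t$. So $G$ is continuous and decreases to zero. Let $S_d\ge0$ be a random variable with
$$P(S_d>s)=G(s),\qquad s\ge0.$$

**Theorem 4.1.** *Suppose that Assumptions 1–2 hold.*

*(i) For every sequence of interpolants $\widehat\Psi_n$, which may depend on $\Psi$ and $f$, and for all $s\ge0$ and $k>0$,*
$$\liminf_{n\to\infty}P\big(\Delta(\widehat\Psi_n)>\sigma_ns\big)\ge P(S_d>s),\qquad \liminf_{n\to\infty}\frac{E\big(|\Delta(\widehat\Psi_n)|\wedge1\big)^k}{\sigma_n^k}\ge ES_d^k.$$

*(ii) Suppose that*
$$h\to0,\qquad n^{1/d}h\to\infty,\qquad n^{1/d}h\,\omega(h)\to0.\tag{4.2}$$
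*Then $\Delta(\widehat\Psi_{\rm OFDH})/\sigma_n\to S_d$ in distribution, and $\sigma_n^{-k}E\big(|\Delta(\widehat\Psi_{\rm OFDH})|\wedge1\big)^k\to ES_d^k$ for all $k>0$.*

Every frontier satisfying Assumption 1 admits a bandwidth satisfying (4.2). The single choice $h=n^{-1/d}\log n$ works whenever $a$ is Hölder continuous, of any order. The truncation at 1 is there because an estimated score can be infinite.

*Proof.* (i) Fix $u$ with $\langle u\rangle\ge0$. The existence of a vertex $v$ with $u<v\le u+M\mathbf 1$ depends only on the points below $u+M\mathbf 1$, so Lemma 4.1 applies to this event.

A vertex $v>u$ outside that box satisfies $v>u+M\mathbf e_j$ for some coordinate vector $\mathbf e_j$. There is then no point below $u+M\mathbf e_j$. For $\Pi$, and in the limit for $\Pi_n$, the probability that this happens for some $j$ is at most $de^{-V(M)}$. Letting $M\to\infty$ gives
$$P\big(\varphi_n(u)\notin\widehat\Psi^+\big)\to G(\langle u\rangle).\tag{4.3}$$

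Now $w_0+\sigma_ns\xi=\varphi_n(u)$ for $u_j=s\,a_j(w_0)\xi_j/a(w_0)'\xi$, and this $u$ has $\langle u\rangle=s$. By (2.1), $\Delta(\widehat\Psi_n)\ge\Delta(\widehat\Psi^+)$, so (4.3) gives the first inequality. The second follows by integrating over $s$ and applying Fatou's lemma.

(ii) By (4.2), $b=o(\varepsilon_n)$, $\varepsilon_n=o(h)$ and $nh^{d-1}\varepsilon_n\to\infty$. Fix $u$. If $\langle u\rangle<0$, Lemma 3.1(a) shows that $\varphi_n(u)\notin\widetilde\Psi_h$ for large $n$. If $\langle u\rangle>0$, Lemma 3.1(b) shows that $P(\varphi_n(u)\notin\widetilde\Psi_h)\to0$. With (4.3) we obtain
$$P\big(\varphi_n(u)\notin\widehat\Psi_{\rm OFDH}\big)\to\begin{cases}G(\langle u\rangle),&\langle u\rangle>0,\\ 1,&\langle u\rangle<0.\end{cases}\tag{4.4}$$
This is the convergence in distribution. For large $n$ we have $-\sigma_n\le\Delta(\widehat\Psi_{\rm OFDH})\le\Delta(\widehat\Psi_{\rm FDH})$, so (2.4) supplies uniform integrability. □

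**Remark 1.** The proof shows that $\Delta(\widetilde\Psi_h)=o_P(\sigma_n)$. The error $S_d$ is therefore entirely the price of keeping the vertices efficient.

**Remark 2.** The bound is also attained by interpolants with a $C^\infty$ boundary and nonzero slopes. For a small enough $\eta>0$, depending on the sample, the depth function
$$D_\eta(w)=\max_{v\in\mathcal V_n}\big\{(1-\eta)\min_j(w_j-v_j)+\eta\langle w-v\rangle/d\big\}$$
vanishes on $\mathcal V_n$. Let $D^*$ be the depth of the OFDH. Then $(1-\delta)D^*+\delta D_\eta$ vanishes on $\mathcal V_n$ and increases at rate at least $\delta\eta/d$ in each coordinate.

Mollify this function, and restore its zeros on $\mathcal V_n$ by subtracting multiples of fixed smooth bumps that are constant along $\mathbf 1$. This is possible because no two vertices differ by a multiple of $\mathbf 1$. For small $\delta$, and then a narrow enough mollifier, the partial derivatives stay positive and the result is within $1/n=o(\varepsilon_n)$ of $D^*$ on $\{\|w\|\le n\}$. Since $G$ is continuous, (4.4) and the rest of the proof of (ii) carry over.

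### 4.2 The size of the bound

**Theorem 4.2.** *Let $T_d'$ be a copy of $T_d$ and let $B_d\sim\mathrm{Beta}(1,d-1)$, both independent of $T_d$.*

*(a) For all $d\ge2$ and $s\ge0$,*
$$P(T_d-T_d'>s)\le P(S_d>s)\le m(s)=P(B_dT_d>s).$$
*In particular,*
$$1-2^{-1/d}\le\frac{ES_d}{ET_d}\le\frac1d,\qquad \mathrm{Var}\,T_d\le ES_d^2\le\frac{2\,ET_d^2}{d(d+1)}.$$

*(b) For $d=2$, $s\ge0$ and $k>0$,*
$$P(S_2>s)=\int_0^\infty\Big(r-\frac{r^3}6\Big)e^{-(s+r)^2/2}\,dr,\qquad \frac{ES_2^k}{ET_2^k}=\frac{k+2}{(k+1)(k+3)}.$$

*(c) For all $d\ge2$ and $s\ge0$,*
$$\big|P(S_d\le s)-e^{-m(s)}\big|\le12\,(2/3)^d.$$
*As $d\to\infty$, $S_d\to\max(Z,0)/e$ in distribution, where $P(Z\le z)=\exp(-e^{-z})$. For each integer $k\ge1$,*
$$d^k\,\frac{ES_d^k}{ET_d^k}\to c_k=k!\sum_{j\ge1}\frac{(-1)^{j-1}}{j^k\,j!},\qquad c_1\approx0.797,\quad c_2\approx1.782.$$

*Proof.* (a) Substituting $t=s+r$ in (4.1) gives
$$m(s)=\int_s^\infty(1-s/t)^{d-1}V'(t)e^{-V(t)}\,dt=P(B_dT_d>s),$$
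and we know that $G\le m$.

For the lower bound let $\langle u\rangle=s$, and let $v$ be the point of $\Pi$ above $u$ with the smallest coordinate sum. Then $r=\langle v-u\rangle$ has the law of $T_d'$. Given $v$, the other points form a Poisson process on the half-space with a simplex removed. So $v$ is a vertex with conditional probability at least $e^{-V(s+r)}$. Hence
$$G(s)\ge Ee^{-V(s+T_d')}=P(T_d-T_d'>s).$$

The moment bounds follow from $E\min(T_d,T_d')=2^{-1/d}ET_d$, $E(T_d-T_d')_+^2=\mathrm{Var}\,T_d$, $EB_d=1/d$ and $EB_d^2=2/\{d(d+1)\}$.

(b) In the plane the vertices are ordered along a staircase, and those above $u$ are consecutive. The indicator that there is at least one equals their number minus the number of consecutive pairs among them.

Almost surely, two incomparable points of $\Pi$ are consecutive vertices exactly when no other point lies below their coordinatewise maximum. If both lie above $u$ and their maximum is $u+(r_1,r_2)$, their two free coordinates range over intervals of lengths $r_1$ and $r_2$. By the Mecke formula, the expected number of consecutive pairs is
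$$\int_0^\infty\!\!\int_0^\infty r_1r_2\,e^{-V(s+r_1+r_2)}\,dr_1dr_2=\int_0^\infty\frac{r^3}6e^{-V(s+r)}\,dr.$$
Subtracting this from (4.1) gives the formula for $G$. Integration against $ks^{k-1}ds$ gives
$$ES_2^k=\frac{ET_2^k}{k+1}-\frac{ET_2^{k+2}}{(k+1)(k+2)(k+3)},$$
and $ET_2^{k+2}=(k+2)ET_2^k$.

(c) Translate the test point to the origin. Then $\Pi$ lives on $\{\langle u\rangle\ge-s\}$, and we ask for a vertex in $Q=(0,\infty)^d$. For $u\in Q$ let
$$A_u=\{z\le u\mid\langle z\rangle\ge-s\}\setminus Q,$$
and let $R=\{u\in Q\mid\Pi\cap A_u=\emptyset\}$.

A vertex in $Q$ belongs to $R$. Conversely, if $u\in\Pi\cap R$, the finitely many points of $\Pi$ below $u$ all lie in $Q$, and one of them is a vertex. Since $R$ is independent of $\Pi\cap Q$,
$$P(S_d\le s)=Ee^{-X},\qquad X=\mathrm{mes}\,R.$$
We show that $X$ is close to $m(s)$.

Put $\delta=d!/d^d\le2^{1-d}$. By the inequality of arithmetic and geometric means,
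$$(1-\delta)V(s+\langle u\rangle)\le\mathrm{mes}\,A_u=V(s+\langle u\rangle)-\prod_ju_j\le V(s+\langle u\rangle).$$
Since $EX=\int_Q\exp(-\mathrm{mes}\,A_u)\,du$ and $V'(r)\le V'(s+r)$,
$$0\le EX-m(s)\le\int_0^\infty\big(e^{-(1-\delta)v}-e^{-v}\big)\,dv\le2\delta.\tag{4.5}$$

The covariance of the indicators of $u\in R$ and $\bar u\in R$ equals
$$e^{-\mathrm{mes}(A_u\cup A_{\bar u})}\big(1-e^{-\mathrm{mes}(A_u\cap A_{\bar u})}\big)\le V(s+\langle u\wedge\bar u\rangle)\exp\big\{-\tfrac12V\big(s+\max(\langle u\rangle,\langle\bar u\rangle)\big)\big\}.$$
Shifting both variables by $(s/d)\mathbf 1$ shows that the integral of the right side over $Q^2$ is largest at $s=0$. So $\mathrm{Var}\,X\le\int_0^\infty e^{-V(t)/2}\,dF(t)$, where $F(t)$ is the integral of $V(\langle u\wedge\bar u\rangle)$ over the pairs in $Q^2$ with $\langle u\rangle,\langle\bar u\rangle\le t$.

The map $(u,\bar u)\mapsto(u\wedge\bar u,u-\bar u)$ is a volume-preserving bijection from $Q^2$ to $Q\times\mathbb R^d$. The vectors whose positive and negative parts both have coordinate sum at most $\rho$ form a set of volume
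$$\sum_{j=0}^d\binom dj\frac{\rho^d}{j!\,(d-j)!}=\binom{2d}dV(\rho).$$
A beta integral now gives
$$F(t)=\binom{2d}d\int_0^tV'(r)V(r)V(t-r)\,dr=\frac\gamma2V(t)^3,\qquad \gamma=\binom{2d}d\Big/\binom{3d}d\le(2/3)^d.$$
Therefore $\mathrm{Var}\,X\le\frac\gamma2\int_0^\infty3v^2e^{-v/2}dv=24\gamma$. Since $X\ge0$, Taylor's formula yields $0\le Ee^{-X}-e^{-EX}\le12\gamma$. By (4.5), $-2\delta\le e^{-EX}-e^{-m(s)}\le0$. Together these prove the stated inequality.

As $d\to\infty$, Stirling's formula gives $T_d/d\to1/e$, with all moments. Also $dB_d$ converges in distribution to a standard exponential variable, with all moments. Hence $m(s)\to e^{-es}$ and $P(S_d\le s)\to\exp(-e^{-es})$. By (a), every moment of $S_d$ is bounded in $d$, so the moments converge too. Finally, expanding the exponential gives $\int_0^\infty kz^{k-1}\{1-\exp(-e^{-z})\}\,dz=c_k$. □

**Remark 3.** The inequality $ES_d^2\ge\mathrm{Var}\,T_d$ says that no interpolant has a smaller limiting MSE than the FDH corrected for its asymptotic bias.

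### 4.3 Comparison with the FDH and LFDH estimators

For $d=2$ the LFDH is the polygon through the vertices, and it is an interpolant. Its limit distribution belongs to earlier work (Hwang, Park and Ryu, 2002; Jeong and Simar, 2004). We need two of its moments.

**Corollary 4.1.** *Let $d=2$, and let $L$ have the limit law of $\Delta(\widehat\Psi_{\rm LFDH})/\sigma_n$. Then $L\ge0$, $EL=\frac58ET_2$ and $EL^2=\frac49ET_2^2$. Hence*
$$ES_2=\tfrac35\,EL,\qquad ES_2^2=\tfrac35\,EL^2.$$

*Proof.* In the new coordinates the error is measured on a line $\{s\zeta\mid s\in\mathbb R\}$, with $\zeta\ge0$ and $\langle\zeta\rangle=1$. The vertices below $M\mathbf 1$ are consecutive, and for large $M$ they lie on both sides of the line with probability close to one. By Lemma 4.1, $L$ is the value of $s$ at which the line meets the polygon through the vertices of $\Pi$.

Write a consecutive pair as $u-r_1\mathbf e_1$, $u-r_2\mathbf e_2$, where $u=t\zeta+z(1,-1)'$ and $0<r_1,r_2<t$. Such pairs have intensity $e^{-V(t)}\,dr_1\,dr_2\,dt\,dz$. Their edge meets the line for $z$ in an interval of length $\zeta_2r_1+\zeta_1r_2$. Over this interval the crossing value moves linearly between $t-r_1$ and $t-r_2$. By symmetry in $(r_1,r_2)$, the length may be replaced by $r_1$ under the integral. With $U,U',\Lambda$ independent and uniform on $[0,1]$, we get
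$$EL^k=ET_2^{k+2}\;E\big[(1-U)\{\Lambda U+(1-\Lambda)U'\}^k\big].$$
The last expectation is $5/24$ for $k=1$ and $1/9$ for $k=2$. It remains to use $ET_2^{k+2}=(k+2)ET_2^k$ and Theorem 4.2(b). □

Table 1 evaluates Theorem 4.2 in other dimensions.

| $d$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $ES_d/ET_d$ | 3/8 | [0.206, 0.334] | [0.159, 0.250] | [0.129, 0.200] | $\sim c_1/d$ |
| $ES_d^2/ET_d^2$ | 4/15 | [0.116, 0.167] | [0.072, 0.100] | [0.049, 0.067] | $\sim c_2/d^2$ |

Table 1: *Limiting risk of the best interpolant relative to the FDH. The intervals are proved bounds.*

For $d=4$ and $d=5$ with $n=400$, the simulations of Jeong and Simar (2004, Table 1) give LFDH to FDH ratios of about $0.46$ and $0.47$ for the bias, and $0.24$ for the MSE. Those are finite-sample figures, so the comparison with our limits is only indicative.

## 5 Interpolating only some of the vertices

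An estimator can escape Theorem 4.1 by giving up some vertices. The expected number of vertices in $\mathcal C$ is of order $n^{1-1/d}$; see Yukich (2015) for the limit theory of such counts. We now ask how many of them can be kept at a faster rate of convergence.

Say that a free disposal set $A$ *keeps* a vertex if that vertex is not interior to $A$. Let $\ell_n(N)$ be the smallest loss $\ell(A)$ among free disposal sets that keep at least $N$ vertices in $\mathcal C$, with $\ell_n(N)=\infty$ if there are fewer than $N$ vertices there. Keeping a set $I$ of vertices means being disjoint from $U_I$. So
$$\ell_n(N)=\min\big\{\mathrm{mes}(\mathcal C\cap\Psi\cap U_I)\ \big|\ I\subset\mathcal V_n\cap\mathcal C,\ |I|=N\big\}.$$

This minimum can be approached from the data. Let $\hat I$ minimize $\mathrm{mes}(\mathcal C\cap\widetilde\Psi_h\cap U_I)$ over the same sets $I$, taking all the vertices in $\mathcal C$ if there are fewer than $N$. Put $\widehat\Psi_{h,N}=\widetilde\Psi_h\setminus U_{\hat I}$. This free disposal set contains the sample and has $\hat I$ on its boundary. Comparing $\hat I$ with an optimal $I$ gives
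$$\ell(\widehat\Psi_{h,N})\le\ell(\widetilde\Psi_h)+\mathrm{mes}(\mathcal C\cap\widetilde\Psi_h\cap U_{\hat I})\le\ell_n(N)+2\,\ell(\widetilde\Psi_h).\tag{5.1}$$

Write the points of $\mathcal C$ as $z+t\mathbf 1$ with $z\in K$, so that Lebesgue measure factors as $\nu(dz)\,dt$. Let $J=\int_Kf\alpha\,d\nu$.

**Theorem 5.1.** *Under Assumptions 1–2, if $N\to\infty$ and $N=o(n^{1-1/d})$, then*
$$\ell_n(N)=(1+o_P(1))\,\frac{N^{d+1}}{(d+1)!\,(nJ)^d}.$$

*Proof.* Put $\tau=D/\alpha$ and $\lambda=N/(nJ)$. Then $n\lambda^d\to0$, and the asserted value is $NV(\lambda)/(d+1)$. We have $P(W_1\in\mathcal C,\ \tau(W_1)\le t)\sim Jt$ as $t\downarrow0$. So for $M>0$ and continuous $g$,
$$\frac1N\sum_{i:\ W_i\in\mathcal C,\ \tau(W_i)\le M\lambda}g\big(\tau(W_i)/\lambda\big)\to\int_0^Mg(t)\,dt\quad\text{in probability},\tag{5.2}$$
because the mean converges and the variance is $O(1/N)$.

For the upper bound fix $M>1$. There are $(M+o_P(1))N$ observations in the sum (5.2). By (2.2), each is dominated with conditional probability $O(n\lambda^d)=o(1)$. So with probability tending to one, at least $N$ of them are vertices. Take these for $I$ and add the volumes of their caps $\mathrm{Cap}(v,D(v))$. By (2.2) and (5.2) with $g(t)=t^d$,
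$$\ell_n(N)\le(M^{d+1}+o_P(1))\,NV(\lambda)/(d+1).$$
Now let $M\downarrow1$.

For the lower bound we must control overlaps for all $I$ simultaneously. To each vertex $v\in\mathcal C$ attach the truncated cap $\mathrm{Cap}\big(v,\alpha(v)(\tau(v)\wedge\lambda)\big)$. It lies in $\Psi\cap\{w<v\}$, within a distance $\rho=C\lambda$ of $v$, and has volume $(1+o(1))V(\tau(v)\wedge\lambda)$. Call $v$ *bad* if it is within $\rho$ of $\partial\mathcal C$ or within $2\rho$ of another observation. The truncated caps of the remaining vertices are disjoint and lie in $\mathcal C$.

We count the bad vertices. Fix a small $t_0>0$. By (2.3), the expected number of vertices in $\mathcal C$ deeper than $t_0$ tends to zero. An observation in $\mathcal C$ at depth $t\le t_0$ is a vertex with probability at most $e^{-cnt^d}$. By a union bound over the possible neighbours, it is a vertex with a neighbour within $2\rho$ with probability at most $Cn\lambda^de^{-cnt^d}$. The part of $K$ within $\rho$ of $\partial\mathcal C$ has $\nu$-measure $O(\lambda)$. Integrating over $t$, the expected number of bad vertices is at most
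$$Cn^{1-1/d}(\lambda+n\lambda^d)+o(1)\le CN\big\{n^{-1/d}+(n\lambda^d)^{1-1/d}\big\}+o(1)=o(N).$$

Hence, uniformly in $I$,
$$\mathrm{mes}(\mathcal C\cap\Psi\cap U_I)\ge(1-o(1))\Big[(N-o_P(N))V(\lambda)-\sum_{W_i\in\mathcal C}\big\{V(\lambda)-V(\tau(W_i))\big\}_+\Big].$$
By (5.2) with $M=1$ and $g(t)=1-t^d$, the last sum is $NV(\lambda)\{d/(d+1)+o_P(1)\}$. □

**Corollary 5.1.** *Suppose also that $a$ is Hölder continuous of order $\beta-1$, with $1<\beta\le2$. Let $1/d<\kappa\le\beta/(\beta+d-1)$, and let $N_n$ be a sequence of positive integers. There is a free disposal estimator with loss $O_P(n^{-\kappa})$ that keeps at least $N_n$ vertices in $\mathcal C$, with probability tending to one, if and only if*
$$N_n=O\big(n^{(d-\kappa)/(d+1)}\big).$$

*Proof.* Put $r_n=n^{(d-\kappa)/(d+1)}$. Then $r_n\to\infty$, and $r_n=o(n^{1-1/d})$ because $\kappa>1/d$.

If $N_n\le Cr_n$, use $\widehat\Psi_{h,N}$ with $N=\lceil Cr_n\rceil$ and $h=n^{-1/(\beta+d-1)}$. Lemma 3.1 gives $\ell(\widetilde\Psi_h)=O_P(n^{-\beta/(\beta+d-1)})$. The claim follows from (5.1) and Theorem 5.1.

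If $N_n/r_n\to\infty$ along a subsequence, choose $N\le N_n$ along it with $N/r_n\to\infty$ and $N=o(n^{1-1/d})$. Theorem 5.1 then gives $n^\kappa\ell_n(N)\to\infty$ in probability. □

For example, take $d=2$ and a Lipschitz gradient. The usual minimax rate $n^{-2/3}$ is compatible with keeping order $n^{4/9}$ of the roughly $n^{1/2}$ vertices, and with no larger order.

## 6 Conclusion

At a regular frontier, a free disposal estimator that keeps every FDH vertex efficient cannot improve on the rate $n^{-1/d}$. The best it can do is to replace the Weibull limit $T_d$ by $S_d$, and the OFDH does so under the bandwidth condition (4.2). In the plane, a more elaborate interpolation can remove 40% of the limiting mean absolute error and MSE of the LFDH, and no more. In high dimension the best interpolant divides the limiting mean error of the FDH by about $1.26\,d$. A faster rate requires giving up almost all the vertices, and Section 5 says how many may be kept.

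These results are asymptotic in $n$ for fixed $d$, and we have not studied finite samples. Unlike the LFDH, the OFDH uses a bandwidth, although the bandwidth does not affect its limit law. A closed form for the law of $S_d$ with $d\ge3$ remains open.

## A Appendix: Triangulations of the FDH vertices

In the plane, joining the vertices by segments gives an interpolant. In higher dimensions, simplices spanned by undominated points can dominate one another. The PAINT method of Hartikainen, Miettinen and Wiecek (2012) deals with this by deleting simplices. We show that in a large sample no choice of triangulation avoids the difficulty.

**Theorem A.1.** *Let $d\ge3$ and suppose that Assumptions 1–2 hold. With probability tending to one, every interpolant $A$ has a boundary point in $O$ that lies in no simplex contained in $\partial A$ and spanned by observations.*

*Proof.* We construct a finite obstruction that is stable under perturbation, and then find it in the sample.

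Let $\chi(u)=\log(d^{-1}\sum_je^{u_j})$ and $\Gamma=\{\chi=0\}$. Distinct points of $\Gamma$ are incomparable. Since $\sum_je^{u_j}$ is strictly convex, $\Gamma$ contains no segment. By compactness there is $\delta>0$ such that $|\chi|>2\delta$ somewhere on every segment from $\{\|u\|\le1/4\}$ to $\{\|u\|=1/2\}$.

Choose a finite set $F_0\subset\Gamma\cap\{\|u\|<3/2\}$ that contains $0$, comes within $\delta$ of every point of $\Gamma\cap\{\|u\|\le1\}$, and has no ties in any coordinate. Choose $\eta\in(0,1/8)$ so that distinct points of $F_0$ differ by more than $2\eta$ in each coordinate. Put
$$\rho=\min(\delta,\eta^2/100),\qquad F=F_0\cup\{(\eta,\dots,\eta,-2\rho)\}.$$
Let $F'$ be obtained by moving each point of $F$ by less than $\rho$. Its points are pairwise incomparable. Let $v^0,v^1\in F'$ correspond to $0$ and to the added point. Let $A$ be any free disposal set with $F'\subset\partial A$.

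First, $\partial A$ contains no long segment near the origin. If $u\in\partial A$ and $\|u\|\le1/2$, then $u-\chi(u)\mathbf 1$ belongs to $\Gamma$ and has norm at most 1. It is therefore within $2\delta$ of $F'$, and
$$|\chi(u)|=|D_A(u-\chi(u)\mathbf 1)|\le2\delta.$$
By the choice of $\delta$, a segment in $\partial A$ that starts in $\{\|u\|\le1/4\}$ stays in $\{\|u\|<1/2\}$.

Second, $\partial A$ is nearly flat over the box $\mathcal B=\prod_{j<d}(v^0_j,v^1_j)$. For $z\in\mathcal B$, the point $(z,t)$ is interior to $A$ if $t>v^0_d$, and is outside $A$ if $t<v^1_d$. So there is a boundary point over each $z\in\mathcal B$, and every such point has its last coordinate in $(-3\rho,\rho)$.

Let $u^*\in\partial A$ lie over $(\eta/3,2\eta/3,\dots,2\eta/3)$. Suppose that $u^*$ belongs to a simplex contained in $\partial A$, each of whose nodes is in $F'$ or has norm greater than 2. Let $v$ be a node. By the first step $\|v\|<1/2$, so $v\in F'$ and $\|v-u^*\|\le1$. The point $u^*+(\eta/4)(v-u^*)$ lies on $\partial A$, over $\mathcal B$. By the second step $(\eta/4)|v_d-u^*_d|\le4\rho$, and so
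$$|v_d|\le3\rho+16\rho/\eta<\eta.$$
In $F'$ only $v^0$ and $v^1$ satisfy this. Thus $u^*$ lies on the segment $[v^0,v^1]$. Since $d\ge3$, the first two coordinates of any point of this segment differ by less than $2\rho$. Those of $u^*$ differ by $\eta/3$, a contradiction.

It remains to find the configuration. With some probability $\pi>0$, the restriction of $\Pi$ to $\{u\le5\cdot\mathbf 1\}$ consists of exactly one point within $\rho$ of each point of $F+3\cdot\mathbf 1$. If $\Pi_n$ has this property, those points correspond to FDH vertices, and there are no other points within distance 2 of $3\cdot\mathbf 1$. The map $\varphi_n$ preserves free disposability, boundaries and simplices, so the obstruction then applies to every interpolant. By Lemma 4.1 at $k$ distinct points of $\partial\Psi\cap O$, the probability that the configuration occurs at none of them tends to $(1-\pi)^k$. Since $k$ is arbitrary, the theorem follows. □

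For $p=1$ and $q\ge2$, the surface $\hat g_{\rm LFDH}$ in equation (4.5) of Jeong and Simar (2004) is piecewise linear over the convex hull of the output vectors of the vertices. By Lemma 4.1, with probability tending to one this hull contains a fixed neighbourhood of the output vector of $w_0$. If the surface were monotone, its free disposal hull would be an interpolant whose boundary near $w_0$ consists of simplices spanned by observations. Theorem A.1, applied to a small $O$, shows that with probability tending to one this surface is not monotone.
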